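# From Signal to Noise: A Short Proof of the Optimal Analytic Gradient Inversion Attack under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who controls a model's architecture can make its gradient contain many scaled copies of a training record $X$. Riess et al. showed that, under differentially private training with noise multiplier $\sigma$, the least coordinate-wise variance obtainable by rescaling and averaging these copies is $\sigma^2\|X\|^2$. Their proof optimizes the network in several stages.

We prove this theorem without optimizing over networks. The clipped gradient has length at most $C$, so a weighted mean that restores $X$ must amplify it by at least $\|X\|/C$, and it amplifies the noise by the same factor. This is one application of the Cauchy–Schwarz inequality. One substitution then shows that a linear network attains the bound.

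The argument covers every unbiased weighting of the copies and identifies all cases of equality. It also gives the exact width that the attack needs, restoring a square missing from the original statement. We derive the accompanying bounds on the Mean Squared Error (MSE) and Peak Signal-to-Noise Ratio (PSNR) for an explicit class of attacks.

## I. Introduction

The gradient of a linear layer consists of multiples of the layer's input. Analytic Gradient Inversion Attacks (AGIAs) use this fact to read training records out of model updates [2]–[4]. Differential Privacy (DP) counters them by clipping the gradient and adding noise. Since the adversary designs the network, one must ask whether a wider layer or a better loss function can average that noise away.

Riess et al. [1] answer this question in their main result, Theorem IV.1, on which their reconstruction bounds rest. It says that a sufficiently wide linear layer, with the sum of its outputs as the loss, minimizes the variance of the adversary's sample mean, and that the minimum is $\sigma^2\|X\|^2$. They prove it by improving an arbitrary network step by step until it has this form.

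We look at the adversary's weights instead. The clipped gradient contains copies $s_1X,\dots,s_MX$ of the target, so $\|s\|\,\|X\|\le C$. Weights $w$ that recover $X$ on average satisfy $\langle w,s\rangle=1$. Therefore

$$
\|X\|=\langle w,s\rangle\,\|X\|\le\|w\|\,\|s\|\,\|X\|\le C\|w\|.
$$

Multiplied by $\sigma$, the right-hand side is the standard deviation of each reconstructed coordinate. This proves the lower bound for all networks at once.

The paper makes three contributions:

- We give a short, self-contained proof of the optimality theorem, which extends it from the sample mean to all unbiased weighted means.
- We determine exactly when the linear network is optimal. The width condition printed in [1] is insufficient in general. We prove the theorem under the corrected condition, and also under the printed condition with a rescaled loss.
- We prove the minimum-variance property and the MSE and PSNR bounds, stating the class of estimators to which each applies.

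Section II reviews earlier work, and Section III sets up the attack. Section IV states the results, Section V compares them with [1], and Section VI discusses their scope. Complete proofs are in the Appendix.

## II. Background

### A. Related work

One line of research constructs attacks. Fowl et al. [2], Boenisch et al. [3], and Feng and Tramèr [4] manipulate models so that their updates expose individual inputs. In later work, Boenisch et al. [5] observe that clipping limits the total extractable signal and that an attacker can concentrate this signal in a few rows. Schwethelm et al. [6] record the noise level of the single-row attack, which is the case $M=\lambda=1$ of formula (4) below.

A second line bounds the success of attacks. Balle et al. [7] introduce reconstruction robustness, and Hayes et al. [8] study it for private gradient descent. Guo et al. [9] and Chaudhuri et al. [10] bound reconstruction error with the Cramér–Rao and Hammersley–Chapman–Robbins inequalities, respectively. Bourne and Allison [11] use rate–distortion theory to cover arbitrary attacks on records drawn from a known distribution.

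The closest work is [1], which contains the only earlier proof of the optimality theorem that we know. The model, the optimal network, the minimum value and the chi-squared law of the error are all due to its authors. Our Cauchy–Schwarz step is the classical argument for inverse-variance weighting, a special case of the Gauss–Markov theorem [12]. Our contribution is the observation that, applied after clipping, it replaces the entire optimization over networks.

### B. Differential Privacy

All norms are Euclidean. Fix a clipping norm $C>0$ and a noise multiplier $\sigma>0$. For a single record with gradient $G_X$, one step of differentially private stochastic gradient descent (DP-SGD) [13] releases

$$
\beta G_X+\xi,\qquad \beta=\frac{1}{\max(1,\|G_X\|/C)},\qquad \xi\sim\mathcal N(0,C^2\sigma^2I). \tag{1}
$$

By construction, $\|\beta G_X\|=\min(\|G_X\|,C)$.

Given a prior on the target and an error function, a mechanism is $(\eta,\gamma)$-*reconstruction robust* (ReRo) if every attack has probability at most $\gamma$ of achieving error at most $\eta$ [7].

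## III. Analytic Gradient Inversion Attacks

### A. The linear layer

Let the network begin with a layer $f(X)=WX+b$ of width $M$, where $W\in\mathbb R^{M\times N}$. Write $g(X,f(X))$ for the loss computed by the rest of the network, and put $a_j=\partial g/\partial f(X)_j$. By the chain rule, the gradient with respect to row $j$ of $W$ is $a_jX$. The full gradient is thus

$$
G_X=(a_1X,\dots,a_MX,\;H_X),
$$

where $H_X$ collects the derivatives with respect to all other trainable parameters, including the bias if there is one.

### B. Threat model

We use the setting of [1]. The adversary chooses the architecture and the loss, and observes one DP-SGD step with batch size one. The target $X$ is a fixed nonzero element of a finite dataset $\mathcal D\subset\mathbb R^N$. We write

$$
r=\min_{X'\in\mathcal D\setminus\{0\}}\|X'\|.
$$

### C. AGIAs under DP

Put $s_j=\beta a_j$ and $s=(s_1,\dots,s_M)$. The released rows of the weight gradient are

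$$
Y_j=s_jX+\xi_j,\qquad j=1,\dots,M, \tag{2}
$$

with independent $\xi_j\sim\mathcal N(0,C^2\sigma^2I_N)$. As in [1], the adversary is granted the exact scales $s$ and reconstructs $X$ from $Y=(Y_1,\dots,Y_M)$. We assume $s\neq0$, since otherwise these rows are pure noise.

### D. Estimating the mean

For weights $w\in\mathbb R^M$, which may depend on $s$ but not on the noise, let $\hat X_w=\sum_j w_jY_j$. Its expectation is $X$ exactly when $\langle w,s\rangle=1$, and then

$$
\hat X_w\sim\mathcal N(X,V_wI_N),\qquad V_w=C^2\sigma^2\|w\|^2.
$$

The *sample mean* of [1], defined when all $s_j\ne0$, is the choice $w_j=1/(Ms_j)$. Its coordinate-wise variance is

$$
V=\frac1{M^2}\sum_{j=1}^M\frac{C^2\sigma^2}{s_j^2}. \tag{3}
$$

## IV. Bounding the Success of AGIAs

We first find the least possible variance and then bound the probability of a small error.

### A. The optimal attack under DP

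**Theorem IV.1.**

*(a) For every network, of any width, and every $w$ with $\langle w,s\rangle=1$, we have $V_w\ge\sigma^2\|X\|^2$. In particular, $V\ge\sigma^2\|X\|^2$.*

*(b) For the network consisting of the layer $f(X)=WX$ and the loss $\lambda\mathbf 1_M^Tf(X)$, with a constant $\lambda>0$,*

$$
V=\sigma^2\max\left(\|X\|^2,\ \frac{C^2}{\lambda^2M}\right). \tag{4}
$$

*Hence this network attains the minimum $\sigma^2\|X\|^2$ for every nonzero $X\in\mathcal D$ if and only if $\lambda\sqrt M\ge C/r$.*

*Proof.* See the Appendix. ∎

The choice $\lambda=1$ is the loss of [1], and it gives their theorem with the exact width condition $M\ge\lceil C^2/r^2\rceil$. The choice $\lambda=\sqrt M$ gives the same conclusion under their printed condition $M\ge\max(1,\lceil C/r\rceil)$. Section V-B shows that a correction is necessary.

From now on, $\hat X$ denotes the sample mean for a network as in (b) with $\lambda\sqrt M\ge C/r$. Thus

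$$
\hat X\sim\mathcal N(X,\sigma^2\|X\|^2I_N). \tag{5}
$$

The same proof identifies all other optimal choices.

**Corollary IV.2.** *Equality holds in Theorem IV.1(a) if and only if $w=s/\|s\|^2$, $H_X=0$ and $\|G_X\|\ge C$. For the sample mean, the first condition says that $|s_1|=\dots=|s_M|$.*

In particular, any nonzero gradient outside $W$ makes the variance strictly larger than the minimum.

To compare $\hat X$ with nonlinear estimators, we treat the scales as known constants, as the Fisher information calculation in [1] does. Keep $s$ fixed at its value for the true target, and let $\mathbb P_x$ be the law of $(s_jx+\xi_j)_{j\le M}$ for $x\in\mathbb R^N$. An estimator is a measurable function $T(Y)\in\mathbb R^N$, which may depend on $s$. It is *unbiased* if $\mathbb E_xT=x$ for all $x$.

**Corollary IV.3.** *For every network, each coordinate of an unbiased estimator has variance at least $\sigma^2\|X\|^2$ under $\mathbb P_X$. Thus $\hat X$ is a minimum variance unbiased estimator, and no other network admits a better one.*

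*Proofs.* See the Appendix. ∎

### B. Success in terms of MSE and PSNR

Let $\mathrm{MSE}(X,T)=\|T-X\|^2/N$. Let $\Gamma_R$ be the regularized lower incomplete gamma function, so that $\mathbb P(\chi_N^2\le t)=\Gamma_R(N/2,t/2)$.

Call an estimator *equivariant* if, for all $y$ and all $h\in\mathbb R^N$,

$$
T(y_1+s_1h,\dots,y_M+s_Mh)=T(y)+h.
$$

This formalizes an attack that favors no location for the target. It includes every $\hat X_w$ with $\langle w,s\rangle=1$, as well as nonlinear rules such as the coordinate-wise median of the rescaled rows.

**Theorem IV.4.** *The error $\mathrm{MSE}(X,\hat X)$ has the law of $\frac{\sigma^2\|X\|^2}{N}\chi_N^2$. For every network, every equivariant $T$ and every $\eta\ge0$,*

$$
\mathbb P\big(\mathrm{MSE}(X,T)\le\eta\big)\le\Gamma_R\left(\frac N2,\frac{N\eta}{2\sigma^2\|X\|^2}\right),
$$

*with equality for $\hat X$.*

*Proof.* See the Appendix. ∎

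For a target with range $\Delta_X=\max_iX_i-\min_iX_i>0$, define $\mathrm{PSNR}(X,T)=10\log_{10}(\Delta_X^2/\mathrm{MSE}(X,T))$. Let $\Delta$ be the difference between the largest and smallest entries occurring in $\mathcal D$.

**Corollary IV.5.** *Put $\gamma(\eta)=\Gamma_R\big(\frac N2,\frac{N\eta}{2\sigma^2r^2}\big)$. For every network, every equivariant $T$, every $\eta\ge0$ and every $t\in\mathbb R$,*

$$
\mathbb P\big(\mathrm{MSE}(X,T)\le\eta\big)\le\gamma(\eta),\qquad
\mathbb P\big(\mathrm{PSNR}(X,T)\ge t\big)\le\gamma\big(10^{-t/10}\Delta^2\big).
$$

*Proof.* See the Appendix. ∎

These bounds do not depend on the target, so they can be averaged over any prior on the nonzero records. This gives the ReRo bounds of [1] for equivariant attacks.

## V. The Results in Context

### A. Comparison with the earlier proof

The proof in [1] has four stages:

1. Within an auxiliary proposition, it fixes the gradient norm and quotes the solution of a constrained minimization in $M$ variables, concluding that the $a_j^2$ should be equal.
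2. It argues that the remaining gradient should vanish, which reduces the network to one layer without bias.
3. It bounds the resulting variance using $\|\beta G_X\|\le C$.
4. It selects a loss and a width, with separate cases according to the smallest norm in the dataset.

Our proof begins with the clipping inequality of stage 3. This inequality holds for every network, so the reductions in stages 1 and 2 are not needed. Their conclusions reappear as the equality conditions of Corollary IV.2. Formula (4) replaces the cases of stage 4.

For the sample-mean weights, our Cauchy–Schwarz step is the arithmetic–harmonic mean inequality, which also underlies stage 1. Allowing general weights shows that equal scales are incidental. Any scales are optimal with the weights $s/\|s\|^2$, provided the copies of $X$ use the whole clipping norm.

### B. Testing the hypotheses

*The width condition needs the square.* Take $N=1$, $\mathcal D=\{1\}$, $C=2$, $M=2$ and $\lambda=1$. The printed condition $M\ge\lceil C/r\rceil$ holds. The gradient $(1,1)$ is not clipped, so $s_1=s_2=1$, and (3) gives $V=2\sigma^2$ instead of $\sigma^2$.

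The squared condition does occur inside the proof in [1]; the square is lost when $M$ is chosen. The two conditions agree when $C\le r$. Because (4) is an identity, Theorem IV.1 covers every instance in which the printed conclusion is true.

*The bias must be absent or frozen.* A trainable bias places the nonzero vector $(a_1,\dots,a_M)$ inside $H_X$, which rules out equality by Corollary IV.2. The proof in [1] also removes the bias.

*The tail bound cannot cover every attack.* Corollary IV.6 of [1] asserts the bound $\gamma(\eta)$ for arbitrary reconstructions. However, for the optimal network the scales reveal $\|X\|=C/\|s\|$. When $N=1$, it follows from (5) that the rule

$$
T=\frac{C}{\|s\|}\operatorname{sign}(\hat X)
$$

returns $X$ exactly with probability $\Phi(1/\sigma)>1/2$, where $\Phi$ is the standard normal distribution function. Yet $\gamma(\eta)\to0$ as $\eta\to0$. Some restriction on the attack, such as equivariance, is therefore necessary. This does not affect Theorem IV.1.

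## VI. Discussion & Conclusion

The optimality theorem holds because all copies of the target share one clipping norm. Enlarging the layer or the loss helps the adversary until that norm is reached. After that, the same signal is only redistributed among the rows.

The results concern one step, one record and known scales. They do not bound arbitrary biased attacks, including those with learned priors [6], or attacks that decode information from $H_X$. Such adversaries call for guarantees of the kind developed in [7], [8], [11].

## LLM usage considerations

This manuscript, including its proofs, was written by a language model.

## Appendix

### A. Proof of the main theorem

**Proof of Theorem IV.1.** (a) The vector $(s_1X,\dots,s_MX)$ has norm $\|s\|\,\|X\|$ and is a block of the clipped gradient $\beta G_X$. By Cauchy–Schwarz and (1),

$$
\|X\|=\langle w,s\rangle\,\|X\|\le\|w\|\,\|s\|\,\|X\|\le\|w\|\,\|\beta G_X\|\le C\|w\|. \tag{6}
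$$

Squaring and multiplying by $\sigma^2$ gives $\sigma^2\|X\|^2\le V_w$.

(b) Here $G_X=(\lambda X,\dots,\lambda X)$ and every $s_j$ equals $\lambda\beta$. By (3) and (1),

$$
V=\frac{C^2\sigma^2}{\lambda^2M\beta^2}=\frac{C^2\sigma^2}{\lambda^2M}\max\left(1,\frac{\lambda^2M\|X\|^2}{C^2}\right),
$$

which is (4). This equals the lower bound in (a) exactly when $\lambda\sqrt M\,\|X\|\ge C$. That holds for all nonzero $X\in\mathcal D$ exactly when $\lambda\sqrt M\,r\ge C$. ∎

### B. Proofs of the consequences

**Proof of Corollary IV.2.** The three inequalities in (6) are equalities exactly when, respectively, $w$ is a positive multiple of $s$, $H_X=0$, and $\|G_X\|\ge C$. Since $\langle w,s\rangle=1$, the first condition means $w=s/\|s\|^2$. For $w_j=1/(Ms_j)$, it reads $s_j^2=\|s\|^2/M$ for all $j$. ∎

For the next two proofs, set

$$
\tau=\frac{C\sigma}{\|s\|},\qquad Z=\frac{1}{C\sigma\|s\|}\sum_{j=1}^Ms_j\xi_j\sim\mathcal N(0,I_N).
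$$

Since $\|s\|\,\|X\|\le C$, we have $\tau\ge\sigma\|X\|$.

**Proof of Corollary IV.3.** We use the argument of Hammersley [14] and Chapman and Robbins [15]. Fix a coordinate $i$, and assume that $T_i$ has finite variance, as there is otherwise nothing to prove. For $h\ne0$, dividing the Gaussian densities gives

$$
L=\frac{d\mathbb P_{X+he_i}}{d\mathbb P_X}(Y)=\exp\left(\frac{hZ_i}{\tau}-\frac{h^2}{2\tau^2}\right).
$$

Under $\mathbb P_X$, this has mean $1$ and variance $e^{h^2/\tau^2}-1$. Unbiasedness gives

$$
\operatorname{Cov}_X(T_i,L)=\mathbb E_{X+he_i}T_i-\mathbb E_XT_i=h.
$$

By Cauchy–Schwarz, $\operatorname{Var}_X(T_i)\ge h^2/(e^{h^2/\tau^2}-1)$. Letting $h\to0$ yields $\operatorname{Var}_X(T_i)\ge\tau^2\ge\sigma^2\|X\|^2$. The estimator $\hat X$ is unbiased and attains this value by (5). ∎

**Proof of Theorem IV.4.** By (5), $(\hat X-X)/(\sigma\|X\|)$ is a standard Gaussian vector. This gives the chi-squared law and the equality for $\hat X$.

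For a general equivariant $T$, we separate off the residuals, following Pitman [16]. Put $R_j=\xi_j-\tau s_jZ$. Since $\operatorname{Cov}(\xi_j,Z)=\tau s_jI_N$, the jointly Gaussian vectors $R=(R_j)_j$ and $Z$ are uncorrelated, hence independent. As $Y_j=R_j+s_j(X+\tau Z)$, equivariance gives

$$
T(Y)-X=\tau Z+T(R).
$$

Let $B$ be the closed ball of radius $\sqrt{N\eta}$ about the origin, and let $B'$ be any translate of it. The sets $B\setminus B'$ and $B'\setminus B$ have equal volume. The density of $\tau Z$ decreases with distance from the origin, so it is at least as large at each point of the first set as at each point of the second. Hence $\mathbb P(\tau Z\in B')\le\mathbb P(\tau Z\in B)$, an elementary case of Anderson's inequality [17].

Conditioning on $R$ and taking $B'=B-T(R)$, we obtain

$$
\mathbb P\big(\mathrm{MSE}(X,T)\le\eta\big)\le\mathbb P\big(\tau^2\|Z\|^2\le N\eta\big)\le\Gamma_R\left(\frac N2,\frac{N\eta}{2\sigma^2\|X\|^2}\right),
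$$

where the last step uses $\tau\ge\sigma\|X\|$. ∎

**Proof of Corollary IV.5.** The first bound follows from Theorem IV.4, because $\|X\|\ge r$ and $\Gamma_R$ increases in its second argument. For the second, $\mathrm{PSNR}(X,T)\ge t$ implies $\mathrm{MSE}(X,T)\le10^{-t/10}\Delta_X^2\le10^{-t/10}\Delta^2$, so the first bound applies. ∎
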